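# MAJORIZING MEASURE CRITERIA FOR THE CENTRAL LIMIT THEOREM IN HÖLDER SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when *every* centered random field on a compact metric space $(X,d)$, with finite variances and with increments bounded by $d$ in a Grand Lebesgue norm $G\psi$, satisfies the Central Limit Theorem (CLT) in a given separable Hölder space.

If $\psi$ is finite and $\psi(2p)\le C\psi(p)$, we give a necessary and sufficient majorizing measure condition, valid on every compact metric space. For light tails it is stronger than Hölder continuity of the paths.

For arbitrary $\psi$ we prove a Hölder estimate with an absolute constant and deduce a sufficient condition. This condition is also necessary when $G\psi$ is stable under normalized sums and $d^\gamma$ is a metric for some $\gamma>1$. These results sharpen the main theorem of Ostrovsky and Sirota.

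## 1. Notation. Hölder spaces. The problem. Earlier work.

Let $(X,d)$ be a compact metric space of diameter at most $1$, with closed balls $B(x,r)$. Let $\rho\ge0$ be a continuous symmetric function on $X^2$ that vanishes exactly on the diagonal. We write $g=o(\rho)$ if $g(x,y)/\rho(x,y)\to0$ uniformly as $0<d(x,y)\to0$. The space $H^o(\rho)$ consists of the real functions with $|f(x)-f(y)|=o(\rho)$, normed by
$$\sup|f|+\sup_{x\ne y}|f(x)-f(y)|/\rho(x,y).$$
It is a separable Banach space. By the Arzelà–Ascoli theorem, a subset is relatively compact iff it is bounded and the relation $|f(x)-f(y)|=o(\rho)$ holds uniformly on it.

A *generating function* is a nondecreasing left-continuous $\psi:[2,\infty)\to[1,\infty]$ with $\psi(2)=1$. We put $\psi(\infty)=\sup\psi$ and $t/\infty=0$. The Grand Lebesgue space $G\psi$ has the norm
$$\|Y\|_\psi=\sup_{p:\,\psi(p)<\infty}|Y|_p/\psi(p),\qquad |Y|_p=(\mathbf E|Y|^p)^{1/p}.$$
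Let $\mathcal F(\psi)$ be the class of centered fields with finite variances such that
$$\|\xi(x)-\xi(y)\|_\psi\le d(x,y),\qquad x,y\in X.\tag{1.1}$$
For a random variable or field $\xi$ with independent copies $\xi_i$, put $S_n=S_n\xi=n^{-1/2}\sum_{i\le n}\xi_i$.

**Definition 1.1.** A field *satisfies the CLT in* $H^o(\rho)$ if it has a modification with paths in $H^o(\rho)$ and the laws of $S_n$ converge weakly there to a Gaussian law. A class satisfies the CLT if all its members do.

**Our aim is to decide, by means of majorizing measures, when $\mathcal F(\psi)$ satisfies the CLT in $H^o(\rho)$.**

Ostrovsky and Sirota [12, Theorem 4.2] take $\psi$ finite on an interval $(A,B)$ and a probability measure with $m^2(B(x,r))\ge cr^\theta$, $\theta<A$. They obtain the CLT when $d^{1-\theta/A}=o(\rho)$. Their tool is the Arnold–Imkeller form [1] of the Garsia–Rodemich–Rumsey inequality. Their Theorem 6.1 gives a second sufficient condition, for exponential tails.

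The closest sharp results concern paths. Kwapień and Rosiński [8] found the optimal moduli of continuity for Young functions of exponential type. Bednorz [2] extended this to rapidly growing Young functions, and obtained bounds with a loss for power growth. Krätschmer and Urusov [7] prove Hölder continuity below the critical exponent under polynomial covering bounds. For Euclidean parameter sets see [3], [5], [13]. For the CLT for Lipschitz fields in $C(X)$ see [4], [6].

Theorem 4.1 below is a sufficient condition for all $\psi$ and $X$. Theorem 4.2 solves the problem on every $X$ when $\psi$ is doubling. Theorem 5.1 solves it for stable $\psi$, including all $\psi$ of bounded support, when $d^\gamma$ is a metric for some $\gamma>1$. Necessity always refers to the whole class $\mathcal F(\psi)$, and we do not claim it for every pair $(\psi,d)$.

## 2. Minorizing measures and systems of measures.

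For a probability measure $m$ on $X$ put $\ell_m(x,r)=2+\log(1/m(B(x,r)))$. The minorizing distance of [8] takes here the form
$$\tau_{\psi,m}(x,y)=\int_0^{d(x,y)}\big[\psi(\ell_m(x,r))+\psi(\ell_m(y,r))\big]\,dr.\tag{2.1}$$

Put $r_k=8^{-k}$. For $x\ne y$ define $j=j(x,y)$ by $r_j\le d(x,y)<r_{j-1}$.

**Definition 2.1.** A *system* $\mu$ is a family of Borel measures $\mu_{k,p}$ on $X$, indexed by integers $k\ge0$ and reals $p\ge2$, with $\sum_{k,p}\mu_{k,p}(X)\le1$. Put
$$M_k(x,t)=\sum_p\big(t/\psi(p)\big)^p\,\mu_{k,p}(B(x,r_k)).$$
A nonnegative sequence $(t_k)_{k\ge j}$ is *admissible at* $x$ if $\sum_{k\ge j}M_k(x,t_k)\le1$. Let $\sigma_j(x)$ be the supremum of $\sum_{k\ge j}r_kt_k$ over these sequences, and set
$$\sigma_{\psi,\mu}(x,y)=\sigma_j(x)+\sigma_j(y),\qquad j=j(x,y).\tag{2.2}$$

**Remark 2.1.** By convexity, $\sigma_{\psi,a\mu}\le\sigma_{\psi,\mu}/a$ for $0<a\le1$. Suppose that for each $i\ge1$ a system $\mu^{(i)}$ gives $\sigma\le4^{-i}\rho$ for all sufficiently close pairs. Then $\sum_i2^{-i}\mu^{(i)}$ gives $\sigma=o(\rho)$.

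**Definition 2.2.** Put
$$\psi_n(p)=\sup\{|S_nY|_p:\ Y\text{ symmetric},\ \|Y\|_\psi\le1\}.$$
This is again a generating function. We call $\psi$ *stable* if $\sup_n\psi_n\le C\psi$, and *doubling* if it is finite and $\psi(2p)\le C\psi(p)$.

Latała [9, Corollary 2] proved that for symmetric $Y$ and $p\ge2$, with absolute constants,
$$|S_nY|_p\asymp n^{-1/2}\sup\Big\{\frac ps\Big(\frac np\Big)^{1/s}|Y|_s:\ \max(2,p/n)\le s\le p\Big\}.\tag{2.3}$$
Hence $\psi_n(p)$ is given by (2.3) with $\psi_1(s)$ in place of $|Y|_s$.

**Lemma 2.1.** (a) *We have $\psi_n(p)\le C\sup_{s\le p}\sqrt{p/s}\,\psi(s)$ and $\liminf_n\psi_n(p)\ge c\sqrt p$. In particular, $\psi$ is stable if its support $\{\psi<\infty\}$ is bounded or if $\psi(p)/\sqrt p$ is nondecreasing.*

(b) *If $\psi$ is doubling, then $\psi_1\asymp\psi$, and there are $D,C$ independent of $n$ such that*
$$\psi_n(2p)\le D\psi_n(p)\ \text{ for all }p,\qquad \psi_n(p)\le C\sqrt p\ \text{ for }p\le4\log(n+2).\tag{2.4}$$

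**Proof.** (a) The coefficient of $|Y|_s$ in (2.3) equals $\sqrt p\,s^{-1}(p/n)^{1/2-1/s}$. It is at most $\sqrt{p/s}$ because $p/n\le s$. For the lower bound take a random sign and use the scalar CLT.

(b) Let $Y$ be symmetric, with $|Y|=\psi(p)$ on an event of probability $e^{-p}$ and $Y=0$ elsewhere. Then $|Y|_s=\psi(p)e^{-p/s}\le C\psi(s)$ by doubling. Thus $\psi_1\asymp\psi$.

In the formula for $\psi_n(2p)$, a term with $s\le p$ is at most twice the corresponding term for $\psi_n(p)$. A term with $s>p$ is at most $4n^{-1/2}(n/p)^{1/p}\psi(2p)$, a bounded multiple of the term $s=p$ for $\psi_n(p)$. This proves the first inequality.

For $p\le n$, the terms with $s\le4$ are at most $\sqrt p\,\psi(4)$, and the others are at most $\sqrt p\,(p/n)^{1/4}\psi(p)$. Since $\psi$ grows at most polynomially, the second inequality follows for large $n$. The remaining $n$ only change $C$. ∎

**Lemma 2.2.** *Let $\chi$ be a generating function that is doubling with constant $D$. For every probability measure $m$ there is a system with $\sigma_{\chi,\mu}\le C(D)\tau_{\chi,m}$.*

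**Proof.** Averaging with a measure of full support increases $\tau$ by a bounded factor, so assume that $m$ has full support. Put
$$a_j=(m\otimes m)\{r_{j+1}\le d(u,v)<r_{j-2}\},\qquad \mu_{k,p}=e^{-2p}\sum_{0\le j\le k}2^{j-k}a_j\,m\quad(p=2,3,\dots).$$
Since $\sum a_j\le3$, this is a system. For $j=j(x,y)$ we have $a_j\ge m(B(x,r_{j+1}))\,m(B(y,r_{j+1}))$. For $k\ge j$ take
$$p=\lceil k-j+\ell_m(x,r_k)+\ell_m(x,r_{j+1})+\ell_m(y,r_{j+1})\rceil.$$
Then $\mu_{k,p}(B(x,r_k))\ge e^{-3p}$. So a sequence admissible at $x$ satisfies
$$t_k\le e^3\chi(p)\le C\big[\chi(k-j+2)+\chi(\ell_m(x,r_k))+\chi(\ell_m(x,r_{j+1}))+\chi(\ell_m(y,r_{j+1}))\big].$$
Multiply by $r_k$, sum over $k\ge j$, and compare with (2.1). The point $y$ is treated in the same way. ∎

We shall also use the following result [11], with its parameter $\varepsilon$ equal to $1/2$.

**Theorem of Mendel and Naor.** *There is an absolute constant $A_0\ge1$ with the following property. Every finite metric space with a probability measure $m$ has a subset $S$, an ultrametric $d'$ on $S$ with $d\le d'\le A_0d$, and a probability measure $\nu$ on $S$ such that $\nu(B(x,r))\le m(B(x,A_0r))^{1/2}$ for all $x,r$.*

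## 3. Hölder estimate over Grand Lebesgue spaces.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every generating function $\psi$, system $\mu$, field satisfying (1.1) and countable $X_0\subset X$,*
$$\Big\|\sup_{x\ne y\in X_0}\frac{|\xi(x)-\xi(y)|}{\sigma_{\psi,\mu}(x,y)}\Big\|_\psi\le C.\tag{3.1}$$

From Bednorz [2] we take the idea of continuing two chains beyond the scale $d(x,y)$ until they can be joined. Our chains also change the exponent $p$ as they move.

**Proof.** *Step 1. Reduction.* It suffices to treat a finite set $F=X_0$. Choose $k_*$ with $2r_{k_*}$ smaller than all positive distances in $F$. We consider only pairs with $\sigma(x,y)<\infty$.

For a finite set $I\subset\{\psi<\infty\}$, define $\sigma^I$ like $\sigma$, using only exponents in $I$ and sequences that vanish for $k>k_*+1$. Let $I$ increase through the countably many exponents used by $\mu$. The admissible sets decrease and are eventually compact, and their intersection consists of sequences admissible for $\mu$. So we can fix $I$ with $\sigma^I\le2\sigma$ on $F$.

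Let $\pi:X\to F$ be a Borel nearest point map and $Z=F\times I$. Put $\mu_{k,p}=0$ for $k<0$. For integers $k\le k_*$ and $A\subset F$ define
$$\nu_k(u,p)=\sum_{i\ge1}2^{-i}\mu_{k+i,p}(\pi^{-1}u),\qquad \nu_k^t(u,p)=\Big(\frac t{\psi(p)}\Big)^p\nu_k(u,p),\qquad V_k(A,t)=\nu_k^t(A\times I).$$
Balls are now taken in $F$. Since $d(x,\pi u)\le2d(x,u)$ for $x\in F$,
$$\sum_k\nu_k(Z)\le1,\qquad \nu_k\le2\nu_{k-1},\qquad M^I_{k+1}(x,t)\le2V_k(B(x,r_k),t).\tag{3.2}$$

*Step 2. Kernels.* Let $K=2^{14}$. For $z=(u,p)$ with $\nu_k(z)>0$ put
$$c_k(z)=\inf_{t>0}t^{-p}V_k(B(u,4r_k),t)>0,\qquad A_u=B(u,16r_k),\qquad \lambda_t=\frac{\nu^t_{k-1}|_{A_u\times I}}{c_k(z)(Kt)^p}.$$
There is a measure $Q=Q_{k,z}$ on $A_u\times I$, of mass at most $3$, such that for each $t>0$ one of the following holds:

(i) some probability measure $\kappa$ satisfies $\kappa\le Q$ and $\kappa\le\lambda_t$;

(ii) $\lambda_t\le Q$.

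Indeed, $\lambda_t(v,q)=t^{q-p}\lambda_1(v,q)$. On each of the parts $\{q>p\}$ and $\{q<p\}$, let $Q$ be the member of this monotone family that has mass $1$ there, or $0$ if the family vanishes there. On $\{q=p\}$ take $\lambda_1$, normalized if its mass exceeds $1$. On each part, either $\lambda_t\le Q$, or $Q\le\lambda_t$ and $Q$ has mass $1$.

Suppose (ii) holds and $B(u,4r_k)\subset W\subset A_u$. Then $c_k(z)t^p\le2V_{k-1}(W,t)$, so
$$\kappa_W:=\nu^t_{k-1}|_{W\times I}\big/V_{k-1}(W,t)\le2K^pQ.\tag{3.3}$$

For $f:F\to\mathbb R$ put
$$g_k(z)=\frac1{16r_k}\Big(\frac13\int|f(u)-f(v)|^p\,Q_{k,z}(dv,dq)\Big)^{1/p},\qquad e_k=\sum_z\Big(\frac{g_k(z)}{\psi(p)}\Big)^p\nu_k(z).$$
Steps 3–5 prove the deterministic implication
$$\sum_ke_k\le1\quad\Longrightarrow\quad|f(x)-f(y)|\le C\sigma(x,y).\tag{3.4}$$

*Step 3. Good points.* Let $\varepsilon_k=\sum_{i\le k_*}2^{-|k-i|}(e_i+\nu_i(Z))$. Then $\sum\varepsilon_k\le6$, and neighboring terms differ by a factor at most $2$. Call $z=(u,p)$ *$(k,b)$-good* if
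$$\nu_k(z)>0,\qquad g_k(z)\le b,\qquad c_k(z)b^p\ge\varepsilon_k.$$
For every ball $A$ of radius $2r_k$ and every $t>0$,
$$\nu_k^t\{z\in A\times I:\ z\text{ is not }(k,t)\text{-good}\}\le3\varepsilon_k.\tag{3.5}$$
Indeed, $\nu_k^t\{g_k>t\}\le e_k$. Further, $A\subset B(u,4r_k)$ for $u\in A$. Treating separately the arguments above and below $t$ in the definition of $c_k$, we get
$$c_k(u,p)\,t^p\ge\min\big(\nu_k^t(A\times\{q\ge p\}),\ \nu_k^t(A\times\{q\le p\})\big).$$
The points of $A\times I$ at which a given one of these two tails is below $\varepsilon_k$ have total mass at most $\varepsilon_k$. This proves (3.5).

*Step 4. Moving and joining.* Let $z=(u,p)$ be $(k,b)$-good and $t\ge b/256$. Then $c_k(z)(Kt)^p\ge64\varepsilon_k$. By Hölder's inequality, every probability measure $\kappa\le2K^pQ_{k,z}$ satisfies
$$\int|f(u)-f(v)|\,d\kappa\le C_1r_kb,\qquad C_1=96K.\tag{3.6}$$

**Move.** *If $V_{k-1}(A_u,t)\ge6\varepsilon_{k-1}$, there is a $(k-1,t)$-good point $(v,q)$ with $v\in A_u$ and $|f(u)-f(v)|\le2C_1r_kb$.*

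Take $\kappa$ from (i), or $\kappa=\kappa_{A_u}$ in case (ii). In both cases (3.6) applies and $\kappa\le\nu^t_{k-1}/(6\varepsilon_{k-1})$. By (3.5), the good points have $\kappa$-measure at least $1/2$. So one of them has the required property.

**Join.** *If $(u',p')$ is also $(k,b)$-good, $d(u,u')\le7r_k$, and $V_{k-1}(A_u\cup A_{u'},t)<64\varepsilon_k$, then $|f(u)-f(u')|\le2C_1r_kb$.*

For both points $\lambda_t$ has mass less than $1$, so (ii) holds. The set $W=A_u\cap A_{u'}$ contains $B(u,4r_k)$ and $B(u',4r_k)$. By (3.3), we may apply (3.6) to both points with the same measure $\kappa_W$.

*Step 5. Two chains.* Let $j=j(x,y)$. Let $T_k(x)$ solve $V_k(B(x,r_k),t)=6\varepsilon_k$, and put $T_k=\max(T_k(x),T_k(y))$. Then $T_k\ge1$, because $\nu_k(Z)\le\varepsilon_k$. Also $T_{k-1}\le4T_k$ by (3.2) and convexity. Again by (3.2), the sequence $t_{k+1}=T_k(x)/72$, $j-1\le k\le k_*$, is admissible for $\sigma^I$, and similarly for $y$. Hence
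$$\sum_{k=j-1}^{k_*}r_kT_k\le C\sigma(x,y).$$
Put $b_{k_*}=T_{k_*}$ and $b_{k-1}=\max(b_k/16,T_{k-1})$. Since $r_kb_k\le\sum_{i\ge k}2^{k-i}r_iT_i$,
$$\sum_{k=j-1}^{k_*}r_kb_k\le C\sigma(x,y).\tag{3.7}$$

By (3.5), some point $(x,p)$ is $(k_*,b_{k_*})$-good. Repeated moves give $(k,b_k)$-good points $(u_k,p_k)$ for all $k\le k_*$, with
$$u_{k_*}=x,\qquad d(u_k,x)\le3r_k,\qquad |f(u_k)-f(u_{k-1})|\le2C_1r_kb_k.$$
Each move is allowed because $B(x,r_{k-1})\subset B(u_k,16r_k)$. Construct $u'_k$ from $y$ in the same way.

If $T_{k-2}\le b_k/256$, then $b_{k-2}=b_{k-1}/16$. As $b_k\ge1$, this cannot hold for all $k\le j-1$. Let $l\le j-1$ be the largest index with $T_{l-2}>b_l/256$. Then $b_i=b_{i+1}/16$ for $l\le i\le j-3$, and $b_{j-2}\le4b_{j-1}$. Therefore
$$\sum_{k=l}^{j-2}r_kb_k\le64\,r_{j-1}b_{j-1}.\tag{3.8}$$

Put $t=b_l/256$. For one of the two points, say $x$, we have $V_{l-2}(B(x,r_{l-2}),t)<6\varepsilon_{l-2}$. Since $d(x,y)\le r_l$, this ball contains $B(u_l,16r_l)\cup B(u'_l,16r_l)$. The value of $V_{l-1}(\cdot,t)$ on that union is thus less than $12\varepsilon_{l-2}\le48\varepsilon_l$. Also $d(u_l,u'_l)\le7r_l$. So the chains can be joined at level $l$, and (3.7), (3.8) give (3.4).

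*Step 6. Moments.* Take $f=\xi$ and fix $s$ with $\psi(s)<\infty$. The kernels are not random, so Jensen's inequality and (1.1) give $|g_k(u,p)|_q\le\psi(q)$ for $q\ge p$. Put
$$h_k(z)=\big(g_k(z)/\psi(p\vee s)\big)^{p\vee s},\qquad Y=\sum_{k,z}h_k(z)\nu_k(z),\qquad \Lambda=2\psi(s)(1+2Y)^{1/s}.$$
Then $\mathbf EY\le1$, so $|\Lambda|_s\le6\psi(s)$. Moreover,
$$\Big(\frac{g_k(z)}{\Lambda\psi(p)}\Big)^p\le\frac12+\frac{h_k(z)}{1+2Y}.$$
For $p\ge s$ this follows from $\Lambda^p\ge1+2Y$. For $p<s$ use $a^p\le\frac12(1+(2a)^s)$ with $a=g_k(z)/\Lambda$. Summing against $\nu_k(z)$ shows that $\xi/\Lambda$ satisfies the hypothesis of (3.4). This proves (3.1). ∎

## 4. Main result: a criterion for the CLT.

**Theorem 4.1.** *Let $\psi$ be any generating function. If there are systems $\mu^{(n)}$ with*
$$\sup_n\sigma_{\psi_n,\mu^{(n)}}=o(\rho),\tag{4.1}$$
*then $\mathcal F(\psi)$ satisfies the CLT in $H^o(\rho)$.*

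**Proof.** By symmetrization, $\|S_n(x)-S_n(y)\|_{\psi_n}\le2d(x,y)$. The constant in Theorem 3.1 does not depend on the generating function. So, on a countable dense set,
$$|S_n(x)-S_n(y)|\le\Lambda_n\,a(\delta)\,\rho(x,y)\quad\text{whenever }d(x,y)<\delta,\tag{4.2}$$
where $|\Lambda_n|_2\le C$ and the nonrandom $a(\delta)$ tends to $0$ with $\delta$.

For $n=1$ this gives a modification in $H^o(\rho)$, and then (4.2) extends to $X$. The variance of $S_n(x)$ does not depend on $n$. Using a finite net and (4.2), we see that the norms of $S_n$ in $H^o(\rho)$ are bounded in $L_2$. The compactness criterion of Section 1 gives tightness. The finite-dimensional CLT identifies the limit. ∎

**Theorem 4.2.** *Let $\psi$ be doubling and let $(X,d)$ be any compact metric space. The class $\mathcal F(\psi)$ satisfies the CLT in $H^o(\rho)$ if and only if there is a probability measure $m$ on $X$ such that*
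$$\sup_n\int_0^{d(x,y)}\psi_n\Big(2+\log\frac1{m(B(x,r))}\Big)\,dr=o(\rho(x,y)).\tag{4.3}$$

The proof of necessity uses two lemmas. A *block at $(x_0,\varepsilon)$ of strength $c$* is a field $\zeta\in\mathcal F(\psi)$ with symmetric law such that:

- $\zeta$ vanishes outside $B(x_0,\varepsilon)$, and $\sup_u\|\zeta(u)\|_\psi\le\varepsilon$;
- for some $n$ and some finite $W\subset B(x_0,\varepsilon)$,
$$\mathbf P\Big(\max_{x\ne y\in W}\frac{|S_n\zeta(x)-S_n\zeta(y)|}{\rho(x,y)}\ge c\Big)\ge c.\tag{4.4}$$

**Lemma 4.1.** *Suppose that, for some $x_0$ and $c>0$, there is a block at $(x_0,\varepsilon)$ of strength $c$ for every $\varepsilon>0$. Then $\mathcal F(\psi)$ does not satisfy the CLT in $H^o(\rho)$.*

**Proof.** Start with $\varepsilon_1=1$. Given a block $\zeta_i$ at $(x_0,\varepsilon_i)$, with data $n_i,W_i$, choose $\varepsilon_{i+1}$ so that $4\varepsilon_{i+1}$ is smaller than all positive distances from $x_0$ to points of $W_i$. In particular $4\varepsilon_{i+1}<\varepsilon_i$. Take the blocks independent, and put
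$$\tilde\zeta_i=\beta_i\zeta_i+(1-\beta_i)\zeta_i(x_0),\qquad \beta_i(u)=\min\Big(1,\Big(\frac{d(u,x_0)}{2\varepsilon_{i+1}}-1\Big)_+\Big).$$
This field equals $\zeta_i$ on $W_i$, is constant on $B(x_0,2\varepsilon_{i+1})$, and vanishes outside $B(x_0,\varepsilon_i)$. In $G\psi$ it is bounded by $\varepsilon_i$, and its increments are bounded by $3d$.

Let $u\ne v$ and $d(u,x_0)\le d(v,x_0)$. Let $i$ be the first index with $d(v,x_0)>2\varepsilon_{i+1}$. The earlier fields take equal values at $u$ and $v$. The later ones vanish at $v$. They also vanish at $u$ unless $d(u,x_0)\le\varepsilon_{i+1}$, and in that case their norms sum to at most $2\varepsilon_{i+1}\le2d(u,v)$. Hence $\xi=\frac15\sum_i\tilde\zeta_i$ belongs to $\mathcal F(\psi)$.

Adding an independent symmetric field at most halves the probability in (4.4). Thus, with probability at least $c/2$, the Hölder quotient of $S_{n_i}\xi$ is at least $c/5$ on some pair at distance at most $2\varepsilon_i$. So the laws of $S_n\xi$ cannot be tight in $H^o(\rho)$. ∎

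**Lemma 4.2.** *Let $\psi$ be doubling. Fix $x_0$, $n$, $\varepsilon>0$ and $0<\eta\le1$. Suppose that for every probability measure $m$ there are $x\in B(x_0,\varepsilon)$ and $y$ with $0<d(x,y)\le\varepsilon$ and*
$$\int_0^{d(x,y)}\psi_n(\ell_m(x,r))\,dr>\eta\rho(x,y).\tag{4.5}$$
*Then there is a block at $(x_0,2\varepsilon)$ of strength $c\eta$, where $c>0$ depends only on $\psi$.*

The use of ultrametric subsets for lower bounds goes back to Talagrand [14]. Its combination with a fixed point argument follows [11]. Step 4 is the weighted second moment method on trees, as in [10].

**Proof.** The constants $c,C$ depend only on $\psi$, and $D$ is as in (2.4).

*Step 1. A measure that is bad at all its atoms.* For a fixed pair, (4.5) defines a weakly open set of measures, by Fatou's lemma and the upper semicontinuity of $m\mapsto m(B(x,r))$. Finitely many such sets, corresponding to pairs $(x_i,y_i)$, cover the compact space of probability measures. Let $(\beta_i)$ be a subordinate partition of unity.

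By Brouwer's theorem, the map $m\mapsto\sum_i\beta_i(m)\delta_{x_i}$ has a fixed point $m$. Every atom $x$ of this $m$ lies in $B(x_0,\varepsilon)$ and has a partner $y_x$ satisfying (4.5).

Apply the theorem of Mendel and Naor to the support of $m$, and discard the $\nu$-null points of $S$. The closed $d'$-balls of radius $r_k$ partition $S$ into *cells of level $k$*. Let $L_k(x)\subset B(x,r_k)$ be the cell containing $x$, and put $\ell(L)=2+\log(1/\nu(L))$. We have $\ell_m(x,r)\le2\ell_\nu(x,r/A_0)$, and $\ell(L_k(x))$ is nondecreasing in $k$. Hence (4.5) and (2.4) give
$$\sum_{k>j(x,y_x)}r_k\,\psi_n(\ell(L_k(x)))\ge c\eta\rho(x,y_x),\qquad x\in S.\tag{4.6}$$

*Step 2. Bump functions.* Put $s_k=r_k/(3A_0)$. Distinct cells of level $k$ are more than $3s_k$ apart. For each cell $L$ of a level $k$ with $r_k\le\varepsilon$, define
$$\phi_{k,L}(u)=\int_{s_{k+1}}^{s_k}\mathbf 1\{d(u,L)\le s\}\,ds,\qquad u\in X.$$
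We claim that
$$\sum_{k,L}|\phi_{k,L}(u)-\phi_{k,L}(v)|\le4d(u,v).\tag{4.7}$$
Fix $s\in[s_{k+1},s_k]$. The absolute differences of the indicators, summed over $L$, total at most $2$. They all vanish unless $s$ lies between $d(u,S)$ and $d(v,S)$, or $u$ and $v$ are within $s$ of two different cells. In the latter case $s<d(u,v)$. Integration in $s$ gives (4.7).

*Step 3. Coefficients.* For every $\ell\ge2$ there is a symmetric $Y$ with $\|Y\|_\psi\le1$ and
$$\mathbf P\big(S_nY\ge c_0\psi_n(\ell)\big)\ge c_0e^{-\ell/4},\qquad c_0=c_0(\psi)\in(0,1).\tag{4.8}$$
To see this, put $p=\max(2,\ell/(8\log 2D))$ and choose $Y$ with $|S_nY|_p\ge\psi_n(p)/2$. Then $|S_nY|_{2p}\le2D|S_nY|_p$. The Paley–Zygmund inequality for $|S_nY|^p$ and symmetry give
$$\mathbf P\big(S_nY\ge\psi_n(p)/4\big)\ge\tfrac18(2D)^{-2p}.$$
Since $\psi_n(p)\ge c\psi_n(\ell)$, we obtain (4.8).

Choose independent $Y_{k,L}$ satisfying (4.8) with $\ell=\ell(L)$, and put
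$$\zeta=\tfrac14\sum_{k,L}Y_{k,L}\,\phi_{k,L}.$$
By (4.7), $\zeta\in\mathcal F(\psi)$. It is symmetric, vanishes outside $B(x_0,2\varepsilon)$, and satisfies $\|\zeta(u)\|_\psi\le\varepsilon$. The events $E_{k,L}=\{S_nY_{k,L}\ge c_0\psi_n(\ell(L))\}$ are independent.

*Step 4. Second moment.* For $x\in S$ let $k_1=j(x,y_x)+1$. Let $k_{i+1}$ be the first level at which $\ell(L_k(x))$ is at least twice $\ell_i:=\ell(L_{k_i}(x))$. This sequence is finite, and $\ell_i\ge2^i$. By (2.4), inequality (4.6) remains true, with a smaller $c$, when the sum is restricted to the levels $k_i$.

Put $E_x=\bigcap_iE_{k_i,L_{k_i}(x)}$. The corresponding bumps equal $\frac78s_{k_i}$ at $x$ and $0$ at $y_x$. The contribution of all other bumps to $S_n\zeta(x)-S_n\zeta(y_x)$ is symmetric and independent of $E_x$. Let $E'_x$ be the part of $E_x$ on which this contribution is nonnegative. Then $\mathbf P(E'_x)\ge\mathbf P(E_x)/2$, and
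$$S_n\zeta(x)-S_n\zeta(y_x)\ge c\eta\rho(x,y_x)\quad\text{on }E'_x.$$

The variable $U=\sum_x\nu(x)\mathbf 1_{E'_x}/\mathbf P(E_x)$ has mean at least $1/2$. The ratio $\mathbf P(E_x\cap E_{x'})/(\mathbf P(E_x)\mathbf P(E_{x'}))$ is the product of the reciprocal probabilities of the events common to $E_x$ and $E_{x'}$. Suppose the last common event is the $i$-th one for $x$. Then the ratio is at most $c_0^{-i}e^{\ell_i/2}$, and $x'$ lies in a cell of measure $e^{2-\ell_i}$. Hence
$$\mathbf EU^2\le1+\sum_{i\ge1}c_0^{-i}\exp(2-2^{i-1})\le C.$$
By the Cauchy–Schwarz inequality, $\mathbf P(U>0)\ge c$. This gives (4.4) with $W=S\cup\{y_x:x\in S\}$. ∎

**Proof of Theorem 4.2.** Sufficiency follows from (2.4), Lemma 2.2 and Theorem 4.1.

Suppose that $\mathcal F(\psi)$ satisfies the CLT. First, $d=o(\rho)$. Otherwise there are pairs $x_i\ne y_i$, converging to one point $x_0$, with $d(x_i,y_i)\ge c\rho(x_i,y_i)$. The functions $(d(x_i,y_i)-d(x_i,\cdot))_+$, multiplied by a random sign, are then blocks with $n=1$. This contradicts Lemma 4.1.

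By Lemmas 4.1 and 4.2, for every $\eta\in(0,1]$ and $x_0$ there is $\varepsilon>0$ with the following property. For each $n$, some measure violates (4.5) for all $x\in B(x_0,\varepsilon)$ and $0<d(x,y)\le\varepsilon$.

For each $\eta=1,\frac12,\frac13,\dots$ cover $X$ by finitely many such balls. Enumerate all these balls as $B_1,B_2,\dots$, with parameters $\eta_a,\varepsilon_a$ and measures $m_{n,a}$. Put $m_n=\sum_a2^{-a}m_{n,a}$. For $x\in B_a$ and $d(x,y)\le\varepsilon_a$,
$$\int_0^{d(x,y)}\psi_n(\ell_{m_n}(x,r))\,dr\le D\eta_a\rho(x,y)+D\psi_n(a+2)\,d(x,y).$$
Here $\psi_n(a+2)$ is bounded in $n$, and $d=o(\rho)$. Therefore
$$\sup_n\tau_{\psi_n,m_n}=o(\rho).\tag{4.9}$$

It remains to pass to one measure. Let $m_0$ be the weak limit of a subsequence of $(m_n)$, and put $\chi(p)=\sqrt{p/2}$. Fatou's lemma, Lemma 2.1(a) and (4.9) give $\tau_{\chi,m_0}=o(\rho)$. Put
$$m=\sum_{n\ge0}\frac{m_n}{(n+1)(n+2)}.$$
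For every ball, $\ell_m\le\ell_{m_n}+2\log(n+2)$. If $\ell_{m_n}\ge2\log(n+2)$, then $\psi_n(\ell_m)\le D\psi_n(\ell_{m_n})$. Otherwise (2.4) gives $\psi_n(\ell_m)\le C\sqrt{\ell_m}\le C'\chi(\ell_{m_0})$. Thus $\tau_{\psi_n,m}\le D\tau_{\psi_n,m_n}+C'\tau_{\chi,m_0}$, which proves (4.3). ∎

**Corollary 4.1.** *Suppose that either $\psi(p)\le C\sqrt p$ and $a=1/2$, or $\psi(p)\asymp p^a$ with $a\ge1/2$. On any compact metric space, $\mathcal F(\psi)$ satisfies the CLT in $H^o(\rho)$ iff, for some probability measure $m$,*
$$\int_0^{d(x,y)}\ell_m(x,r)^a\,dr=o(\rho(x,y)).$$

**Proof.** In the second case $\psi$ is doubling and $\psi_n\le C\psi_1\asymp p^a$. In the first case, $\mathcal F(\psi)$ lies, up to a constant factor, between the classes for the doubling functions $1$ and $\sqrt{p/2}$. For both of these, Lemma 2.1(a) and Fatou's lemma reduce (4.3) to the stated condition. ∎

**Remark 4.1.** Regularity of paths is not enough for the CLT. On $[0,1]$ with the usual distance, every $m$ gives mass at most $2r$ to some ball of radius $r$. So some field with $1$-Lipschitz paths fails the CLT in $H^o(d\sqrt{\log(e/d)})$, although all its paths lie in that space.

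## 5. CLT for heavy tails via systems of measures.

Functions of bounded support are not doubling, but they are stable. The assumption on $d$ below covers ultrametrics and all distances $d_0^{\,\alpha}$, where $d_0$ is a metric and $0<\alpha<1$.

**Theorem 5.1.** *Let $\psi$ be stable. If some system satisfies $\sigma_{\psi,\mu}=o(\rho)$, then $\mathcal F(\psi)$ satisfies the CLT in $H^o(\rho)$.*

*If $d^\gamma$ is a metric for some $\gamma>1$, the converse holds. In that case, when no such system exists, some field in $\mathcal F(\psi)$ has no modification in $H^o(\rho)$.*

Separation arguments and radial test functions were used for necessity in [15], [8] and [2]. We adapt them to systems.

**Proof.** The inequality $\psi_n\le C\psi$ gives $\sigma_{\psi_n,\mu}\le C\sigma_{\psi,\mu}$, so Theorem 4.1 proves the first assertion.

A stable $\psi$ is unbounded, by Lemma 2.1(a). Let $I$ consist of the numbers $\max\{p:\psi(p)\le2^i\}$, $i\ge0$. Then $\|Y\|_\psi\le2\sup_{p\in I}|Y|_p/\psi(p)$, and each set $\{p\in I:\psi(p)\le R\}$ is finite.

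A *test* is a pair $x\ne y$ together with a finitely supported nonnegative sequence $(t_k)$ that vanishes for $k<j(x,y)$. Let $\mathcal T(\eta,J)$ be the set of tests with $j(x,y)\ge J$ and $\sum r_kt_k\ge\eta\rho(x,y)$. One of the following holds:

(A) some system satisfies $\sum_kM_k(x,t_k)\ge1$ for all tests in $\mathcal T(\eta,J)$;

(B) some random test, taking finitely many values in $\mathcal T(\eta,J)$, satisfies $\|t_k\mathbf 1\{d(u,x)\le r_k\}\|_\psi\le2$ for all $u,k$.

To prove this, associate with a test the function
$$G(u,k,p)=(t_k/\psi(p))^p\,\mathbf 1\{d(u,x)\le r_k\}$$
on $X\times\mathbb N_0\times I$, with $I$ discrete. It is bounded, upper semicontinuous, and vanishes at infinity. So $\{\mu:\int G\,d\mu\ge1\}$ is closed in the vaguely compact set of subprobability measures.

If (A) fails, it therefore fails for finitely many tests, with functions $G_1,\dots,G_N$. Separate the convex set of vectors $(\int G_i\,d\mu)_{i\le N}$ from $[1,\infty)^N$. We obtain a probability vector $(w_i)$ with $\sum w_i\int G_i\,d\mu\le1$ for all $\mu$. Taking point masses gives (B).

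In case (A), $\sigma_{\psi,\mu}(x,y)\le4\eta\rho(x,y)$ whenever $j(x,y)\ge J$. Indeed, an admissible sequence with $\sum r_kt_k>2\eta\rho(x,y)$ could be truncated and halved to give a test contradicting (A).

Suppose that no system satisfies $\sigma=o(\rho)$. By Remark 2.1, there is $\eta>0$ such that (B) holds for every $J$. Choose independent random tests $(x_i,y_i,t^i)$ as in (B), with $J_i\to\infty$ so fast that they use disjoint ranges of levels. With independent random signs $\epsilon_i$, put
$$\xi(u)=\sum_i\epsilon_i\sum_kr_kt^i_k\Big(1-\frac{d(u,x_i)^\gamma}{r_k^\gamma}\Big)_+.$$
By (B), the series converges in $G\psi$. Each level occurs for at most one $i$, and $d^\gamma$ is a metric, so
$$\|\xi(u)-\xi(v)\|_\psi\le4\sum_kr_k\min\big(1,(d(u,v)/r_k)^\gamma\big)\le C_\gamma\,d(u,v).$$
Thus $\xi/C_\gamma\in\mathcal F(\psi)$.

The $i$-th summand contributes $\epsilon_i\sum_kr_kt_k^i$ to $\xi(x_i)-\xi(y_i)$. Conditioning on everything except $\epsilon_i$, we get
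$$\mathbf P\big(|\xi(x_i)-\xi(y_i)|\ge\eta\rho(x_i,y_i)\big)\ge1/2.$$
The points $x_i,y_i$ range over a fixed countable set, and $d(x_i,y_i)\to0$. A modification in $H^o(\rho)$ would force these probabilities to tend to $0$. ∎

## 6. Lowering the degree.

We now compare with [12] under a power bound on balls. Let $\omega$ be continuous and increasing, with $\omega(0)=0$ and $\sum_{k\ge j}\omega(r_k)\le C\omega(r_j)$. Put $\Phi(t)=\sup_p(t/\psi(p))^p$.

**Theorem 6.1.** *Let $\psi$ be stable, and let a probability measure satisfy $m(B(x,r))\ge cr^\beta$ for all $x$ and $r\le1$, where $\beta>0$. If*
$$\sum_k\frac{r_k^{-\beta}}{\Phi(\eta\,\omega(r_k)/r_k)}<\infty\quad\text{for every }\eta>0,\tag{6.1}$$
*then $\mathcal F(\psi)$ satisfies the CLT in $H^o(\omega(d))$. Condition (6.1) is also necessary if, in addition, $X$ is connected, $m(B(x,r))\le Cr^\beta$, and $d^\gamma$ is a metric for some $\gamma>1$.*

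**Proof.** Put $t_k=\eta\omega(r_k)/r_k$, and choose $p_k$ with $(t_k/\psi(p_k))^{p_k}\ge\Phi(t_k)/2$. By (6.1), the measures $\mu_{k,p_k}=2m/(cr_k^\beta\Phi(t_k))$, $k\ge k_0$, form a system when $k_0$ is large. For these $k$ we have $M_k(x,t_k)\ge1$, so admissible sequences are bounded by $(t_k)$. Hence $\sigma\le C\eta\,\omega(d)$ for close pairs. Apply Remark 2.1 and Theorem 5.1.

Conversely, let $\sigma_{\psi,\mu}=o(\omega(d))$. For large $k$, connectedness gives every $x$ a partner at distance $r_k$. Hence $\sigma_k(x)<r_kt_k$, and so $M_k(x,t_k)>1$. Integration against $m$ gives
$$1\le Cr_k^\beta\,\Phi(t_k)\sum_p\mu_{k,p}(X).$$
Dividing by $r_k^\beta\Phi(t_k)$ and summing over $k$ yields (6.1). ∎

**Remark 6.1.** The hypothesis of [12, Theorem 4.2] is the lower ball bound with $\beta=\theta/2$. Let $p\ge2$, $p>\theta/2$ and $\psi(p)<\infty$. Since $G\psi\subset L_p$, we may apply Theorem 6.1 to $L_p$, whether or not $\psi$ is stable. This gives the CLT for
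$$\rho=d^{\,1-\theta/(2p)}\log^a(e/d),\qquad a>1/p,$$
in place of $\rho\gg d^{1-\theta/A}$.

**Remark 6.2.** Let $\psi(p)\asymp(B-p)^{-b}$ on its support $[2,B)$, with $b>0$ and $\beta<B$. Then $\Phi(t)\asymp t^B\log^{-bB}t$ for large $t$. Under all the assumptions of Theorem 6.1, the class satisfies the CLT for $\rho=d^{1-\beta/B}\log^a(e/d)$ exactly when $a>b+1/B$.

**Remark 6.3.** The assumption on $d^\gamma$ cannot be dropped from the converses in Theorems 5.1 and 6.1. Take $[0,1]$ with the usual distance and $G\psi=L_p$. Every field of the class is a random element of $W^{1,p}$ with finite $p$-th moment. This space has type $2$ and embeds in $H^o(d^{1-1/p})$, so the CLT holds there. But (6.1) fails for $\omega(r)=r^{1-1/p}$. By the second half of the last proof, no system satisfies $\sigma=o(d^{1-1/p})$.
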